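# The Value of Warm Starts in Changing Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta algorithms for changing environments repeatedly restart a black-box learner, and in practice each new run starts from the current decision. Their regret bounds give no credit for this warm start. We ask how the regret on an interval can depend on its length $n$ and on the distance $r$ from the comparator to the learner's own decision when the interval begins. For adversarial losses on an unbounded decision set, every such bound is matched, up to a constant and for all $r$ and $n$ at once, by gradient descent with one fixed step size. On a bounded set the same holds wherever the bound beats the usual diameter-based rate. When the losses inside the interval are i.i.d., much more is possible. We characterize all high-probability bounds up to logarithmic factors and attain them with a new meta algorithm. In particular, regret $\tilde O((\delta+r^{3/2}/\sqrt\delta)\sqrt n)$ is achievable for any chosen $\delta>0$, with no dependence on the diameter or the dimension, and the exponent $3/2$ is optimal.

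## 1 Introduction

Environments often change by a small amount. When a recommender's audience shifts slightly, yesterday's model is still close to the best one. A learner that is already near the new optimum should pay less for the change than one that is far from it.

We study this issue in online convex optimization. At each time $t\in[T]$ the learner picks $x_t$ in a convex set $\mathcal D$ of diameter $D$, observes a convex loss $f_t$, and pays $f_t(x_t)$. Its regret on an interval $I=[I_1..I_2]$ against $w\in\mathcal D$ is
$$R_I(w):=\sum_{t\in I}\big(f_t(x_t)-f_t(w)\big).$$
The maximum over $w$ is the *strongly-adaptive regret* (SA-Regret) of Daniely et al. [6], which refines a notion of Hazan and Seshadhri [10]. The CBCE meta algorithm of Jun et al. [13], with online gradient descent (OGD) as its black-box, has SA-Regret $O(D\sqrt{|I|\log T})$ for 1-Lipschitz losses.

In both of their experiments, Jun et al. initialize each black-box run at the meta algorithm's latest decision (see also [8]). Their analysis makes no use of this. If warm starts help, we would expect the diameter to be replaced by the distance that the learner has to travel:
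$$R_I(w)\le\phi\big(\|w-x_{I_1}\|,\,|I|\big)\qquad\text{for all } I \text{ and } w. \tag{1}$$
We call $\phi(r,n)$ a *warm-start bound*, and we ask which functions $\phi$ are achievable.

The natural guess is $\phi(r,n)=\tilde O(1+r\sqrt n)$. Parameter-free methods such as coin betting [15, 16] achieve this on intervals that start at time 1, and Carmon and Hinder [2] give related guarantees for stochastic optimization. Existing strongly-adaptive bounds, including the refinements in [5, 12], scale with $D$ even when $w=x_{I_1}$. Jacobsen and Cutkosky [11] observed that parameter-free bounds centered at a *fixed origin* cannot hold on all intervals of an unbounded domain. That obstacle does not exclude a center that moves with the learner, and indeed OGD with a fixed step size [18] satisfies (1). Table 1 summarizes these bounds. To our knowledge, the achievable bounds of the form (1) have not been studied.

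| Algorithm | Regret order | Losses in $I$ | Time factor |
|---|---|---|---|
| Coin betting [15], only for $I_1=1$ | $1+r\sqrt{n\log(1+rn)}$ | arbitrary | $1$ |
| CBCE⟨OGD⟩ [13] | $D\sqrt{n\log T}$ | arbitrary | $\log T$ |
| OGD with step size $\eta$ [18] | $\eta n+\min\{r^2/\eta,\ rn\}$ | arbitrary | $1$ |
| Wait-and-Walk (this paper) | $(\delta+r^{3/2}/\sqrt\delta)\sqrt n\ \mathrm{polylog}(T)$ | i.i.d. | $\log T$ |

*Table 1: Bounds for $n=|I|$ and $r=\|w-x_{I_1}\|$. The last row bounds the pseudo-regret with high probability. In every row the losses before $I$ are arbitrary.*

Our first result is that, against an adversary, a warm-start bound can beat the rate $D\sqrt n$ only as far as one fixed-step OGD does (Theorem 4). On an unbounded set, constant regret at distance $0$ therefore forces linear regret at distance $1$. Moreover, every strongly-adaptive algorithm, including warm-started CBCE, can be made to suffer regret $\Omega(D\sqrt n)$ against its *own* decision $x_{I_1}$.

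The experiments in [13], however, use piecewise stationary data. Our second result determines the achievable bounds on stationary intervals. Call $\eta_1\ge\dots\ge\eta_T>0$ a *profile* if $\eta_m\sqrt m$ is nondecreasing, and define
$$\Phi_{\boldsymbol\eta}(r,n):=\eta_n n+\max_{1\le m\le n}\ \min\left\{\frac{r^2}{\eta_m},\ \frac{rn}{\sqrt m}\right\}. \tag{2}$$
Our meta algorithm, *Wait-and-Walk*, achieves $\Phi_{\boldsymbol\eta}$ up to logarithmic factors for any profile, without knowing when the environment changes (Theorem 10). Conversely, every high-probability warm-start bound is at least a constant times some $\Phi_{\boldsymbol\eta}$ (Theorem 12). Both statements hold on every closed convex set. Constant profiles recover OGD, and $\eta_m=\delta/\sqrt m$ gives the last row of Table 1.

## 2 Warm-Start Bounds for Changing Environments

All norms are Euclidean. We work under the following assumption.

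**Assumption 1.** The set $\mathcal D\subseteq\mathbb R^d$ is closed and convex with diameter $D\in(0,\infty]$, and $T\ge2$. Each $f_t$ is convex and 1-Lipschitz on $\mathbb R^d$. The learner is deterministic, knows $T$, and sees the whole function $f_t$ after choosing $x_t$.

**Two Kinds of Bounds.** Throughout, $\phi:[0,\infty)\times[T]\to(0,\infty)$ is nondecreasing in each argument. We write
$$\psi(n):=\phi(0,n),$$
which bounds the learner's regret for not having frozen its decision.

We call $\phi$ an *adversarial warm-start bound* of a learner if (1) holds for every loss sequence.

An interval $I$ is *stationary* if $f_1,\dots,f_{I_1-1}$ are arbitrary fixed functions and the losses in $I$ are i.i.d. with a finite mean function $F$. The learner is told neither $I$ nor the distribution. The pseudo-regret is
$$\bar R_I(w):=\sum_{t\in I}\big(F(x_t)-F(w)\big).$$
We call $\phi$ a *stochastic warm-start bound at level $p$* if, whenever $I$ is stationary and $w\in\mathcal D$, we have $\bar R_I(w)\le\phi(\|w-x_{I_1}\|,|I|)$ with probability at least $1-p$.

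**Profiles.** The usual analysis of projected OGD with step size $\eta$ gives
$$R_I(w)\le\frac{\|w-x_{I_1}\|^2}{2\eta}+\frac{\eta|I|}{2}. \tag{3}$$
We also have $R_I(w)\le R_I(x_{I_1})+\|w-x_{I_1}\|\,|I|$. Hence OGD has the adversarial warm-start bound $\eta n+\min\{r^2/\eta,rn\}$, which is (2) for a constant profile.

For a general profile, put $\rho_m:=\eta_m\sqrt m$. Then $\rho_m$ and $m\eta_m$ are nondecreasing, $\rho_m/m$ is nonincreasing, and $\Phi_{\boldsymbol\eta}$ is nondecreasing in each argument. The next lemma is proved in Section 7.1.

**Lemma 1.** *For every profile, $r\ge0$ and $b\ge1$:*

(a) $r\sqrt n\le\Phi_{\boldsymbol\eta}(r,n)$;

(b) $\Phi_{\boldsymbol\eta}(br,n)\le b^2\,\Phi_{\boldsymbol\eta}(r,n)$;

(c) $\Phi_{\boldsymbol\eta}(\max\{r,\rho_n\},n)\le2\,\Phi_{\boldsymbol\eta}(r,n)$.

**Geometric Covering Intervals.** The geometric covering (GC) intervals are $[i2^k..(i+1)2^k-1]$ for integers $i\ge1$ and $k\ge0$. Time $t$ lies in $\lfloor\log_2t\rfloor+1$ of them.

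**Lemma 2** ([6, Lemma 5]). *Every interval of $n$ positive integers can be partitioned into GC intervals so that each length occurs at most twice. The parts $J$ therefore satisfy $\sum_J\sqrt{|J|}\le7\sqrt n$.*

## 3 Warm Starts Meet an Adversary

A warm-start bound promises small regret against both $x_s$ and $x_t$ on the rounds after $t$. If the learner moves quickly from one to the other, it must compete with two distant points almost for free. The random-sign lower bound for two experts [4] forbids this, so the learner has a speed limit. Related trade-offs between fixed comparators appear in [7, 14].

Our lower bounds use a unit vector $e$ and the linear losses
$$f_t(x)=-\xi_t\langle e,x\rangle,\qquad \xi_t\in\{-1,+1\}. \tag{4}$$
We write $y_t:=\langle e,x_t\rangle$. For an integer $1\le h\le T/2$, we define
$$\Delta_h:=6\psi(2h)/\sqrt h .$$

**Lemma 3** (Adversarial speed limit). *Let $\phi$ be an adversarial warm-start bound, and suppose that $\xi_t=1$ for all $t$. Let $k=\lceil\sqrt h/6\rceil$. Then $y_t-y_s\le\Delta_h$ whenever $1\le s\le t\le\min\{s+k,\ T-h+1\}$.*

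*Proof.* Fix $s$. It suffices to treat the $t$ in the stated range that maximizes $y_t$. Put $b=y_t-y_s\ge0$ and $t'=t+h-1$.

Replace $\xi_t,\dots,\xi_{t'}$ by independent uniform signs, and let $S$ be their sum. This does not change $x_1,\dots,x_t$. In the modified sequence,
$$X:=R_{[t..t']}(x_t)=\sum_{u=t}^{t'}\xi_u(y_t-y_u)$$
has mean zero. By the choice of $t$,
$$R_{[s..t']}(x_s)=\sum_{u=s}^{t-1}(y_s-y_u)+X-bS\ \ge\ X+b\,(-S-(k-1)).$$
Both intervals have length at most $k+h\le2h$. Therefore
$$\psi(2h)\ge X+b\,[-S-(k-1)]_+$$
for every realization of the signs. Taking expectations and using $\mathbb E[-S]_+\ge\sqrt{h/8}$ (Section 7.2), we obtain
$$\psi(2h)\ge b\left(\sqrt{h/8}-\sqrt h/6\right)\ge b\sqrt h/6. \qquad\blacksquare$$

The resulting speed is $O(\psi(2h)/h)$. A promise made at one time scale thus slows the learner at all of them.

**Theorem 4** (Optimality of a fixed step size). *There is an absolute constant $c\in(0,1]$ with the following property. For every adversarial warm-start bound $\phi$ there is a single $\eta>0$ such that, for all $2\le n\le T$ and all real $r\in[0,D]$,*
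$$\phi(r,n)\ \ge\ c\left(\min\{\eta n,\ D\sqrt n\}+\min\{r^2/\eta,\ rn\}\right).$$

*Proof.* Call an integer $1\le h\le T/2$ *good* if $\psi(2h)\le D\sqrt h/24$, that is, if $\Delta_h\le D/4$. Let $\eta$ be the minimum of $\psi(2h)/h$ over good $h$. If no $h$ is good, then $D<\infty$, and we set $\eta=D$. We bound the two terms separately.

For the first term, take $h=\lfloor n/2\rfloor\ge n/3$. If $h$ is good, then $\psi(n)\ge\eta n/3$. Otherwise $\psi(n)\ge D\sqrt n/42$.

For the second term, assume $r>0$. If no $h$ is good, then $r^2/\eta\le D\le24\psi(2)$ and we are done. Otherwise let $h$ attain the minimum. Put $k=\lceil\sqrt h/6\rceil$, $H=T-h+1$ and $v=72\eta$, and note that $\Delta_h=6\eta\sqrt h\le vk/2$.

If $D=\infty$, let $e$ be a unit recession direction of $\mathcal D$. If $D<\infty$, pick $w^*\in\mathcal D$ with $\|w^*-x_1\|\ge D/2$, and let $e$ point from $x_1$ to $w^*$. Use the losses (4) with $\xi_t\equiv1$.

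For $k<t\le H$, repeated use of Lemma 3 gives
$$y_t-y_1\le\lceil(t-1)/k\rceil\,\Delta_h\le v(t-1).$$
So the first maximizer $s$ of $y_t-vt$ over $[1..H]$ satisfies $s\le k$. It follows that
$$y_s-y_1\le\Delta_h\le D/4,\qquad y_t-y_s\le v(t-s)\quad\text{for } s\le t\le H. \tag{5}$$

We now choose the comparator. If $D=\infty$, let $w=x_s+re$. Otherwise let $w=x_s+(r/D)(w^*-x_s)$. In both cases $w\in\mathcal D$ and $\|w-x_s\|\le r$. Also $\langle e,w\rangle-y_s\ge r/4$, where the bounded case uses (5).

Let $n'=\min\{\lceil n/3\rceil,\lceil r/(4v)\rceil\}$. The interval $[s..s+n'-1]$ lies in $[1..H]$, because $H-s+1\ge T-7h/6+1\ge\lceil T/3\rceil$. By (5),
$$\phi(r,n)\ge R_{[s..s+n'-1]}(w)\ge\frac{n'r}{4}-\frac{vn'(n'-1)}{2}\ge\frac{n'r}{8}\ge\min\left\{\frac{rn}{24},\frac{r^2}{2304\,\eta}\right\}. \qquad\blacksquare$$

When $D=\infty$, Theorem 4 and the OGD bound characterize all adversarial warm-start bounds up to a constant. When $D<\infty$, one OGD matches $\phi$ up to a constant at every pair $(r,n)$ with $\phi(r,n)<cD\sqrt n$. For strongly-adaptive algorithms we get the following consequence.

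**Corollary 5.** *Let $D<\infty$ and $\kappa\ge1$. Suppose a learner has SA-Regret at most $D\sqrt{\kappa|I|}$ on every interval. Then each of its adversarial warm-start bounds satisfies $\psi(n)\ge c'D\sqrt n$ for $\kappa^2/c'\le n\le T$, where $c'=c^3/3$.*

*Proof.* The function $\min\{\phi(r,n),D\sqrt{\kappa n}\}$ is also a warm-start bound, so we may apply Theorem 4 to it. Let $n_0=\lceil2\kappa/c^2\rceil\le3\kappa/c^2\le T$. Then
$$c\min\{D^2/\eta,\ Dn_0\}\le D\sqrt{\kappa n_0}<cDn_0.$$
Hence $\eta\ge cD/\sqrt{\kappa n_0}\ge c^2D/(2\kappa)$. For $n\ge\kappa^2$ this gives $\eta n\ge c^2D\sqrt n/2$. The claim follows from Theorem 4 at $r=0$. $\blacksquare$

The $O(D\sqrt{|J|})$ regret of a tuned OGD run on an interval $J$ holds from any starting point. By [13, Theorem 6], CBCE⟨OGD⟩ therefore has $\kappa=O(\log T)$ however its runs are initialized, and Corollary 5 applies to it.

## 4 Coping with a Changing Environment by Waiting and Walking

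The adversary of Lemma 3 changes its behavior in the middle of an interval. We now show that a learner judged on stationary intervals can use a different step size at each time scale.

Our meta algorithm stands still while warm-started runs explore balls around its decision. When a run beats it by a significant margin, it walks to that run's average decision. It walks, instead of jumping, because the environment may have changed since the evidence was collected. Testing on several window lengths is a familiar idea [1], as is optimization by repeated minimization over balls [3, 9].

Fix a profile and a level $p\in(0,1)$, and set
$$L:=1+\log_2T,\qquad\sigma:=\sqrt{8\ln(4T^2/p)},\qquad\Lambda:=6\sigma L.$$

**Phases and Runs.** Time is divided into *phases*. Each phase has a threshold $\theta$ and a local clock that starts at 1. A black-box run is started for every GC interval of the local clock, and unfinished runs are discarded when the phase ends.

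Consider a run that occupies the rounds $J=[J_1..J_2]$, and let $j=|J|$. It is OGD with step size $\eta_j$, started at $x_{J_1}$, on the set
$$K_J:=\{x\in\mathcal D:\|x-x_{J_1}\|\le\rho_j\}.$$
By (3), its regret against any point of $K_J$ is at most $\eta_jj$. This is the only property of the black-box that we use. Denote its decisions by $x^J_t$, and define
$$z_J:=\frac1j\sum_{t\in J}x^J_t,\qquad A_J:=\frac1j\sum_{t\in J}\big(f_t(x_t)-f_t(x^J_t)\big).$$
On completion, the run *wins* if $A_J\ge\theta\eta_j$. A win ends the phase.

> **Algorithm 1: Wait-and-Walk**
>
> **Input:** a profile $\boldsymbol\eta$, a level $p$, and an initial *anchor* $a\in\mathcal D$.
>
> Repeat the following *cycle* until time $T$.
>
> 1. **Wait.** Begin a phase with $\theta=2\Lambda$. Play $a$ until a run wins. Let $J$ be the shortest winner, and set $m=|J|$ and $z=z_J$.
> 2. **Walk.** Begin a phase with $\theta=18\Lambda$. For $i=1,\dots,m-1$, play $a+\frac im(z-a)$. Stop early if a run wins.
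> 3. If a run won during the walk, set $a$ to the last decision played. Otherwise set $a\leftarrow z$.

At most $L$ runs are active at any time, as in CBCE. We call $m$ the *scale* of the walk.

A walk of scale $m$ has steps of length at most $\rho_m/m$, and its runs have length $j<m$. Since $\rho_m/m\le\rho_j/j$, every run in either kind of phase satisfies $x_t\in K_J$ while it is active. For a completed run we also have
$$\|\bar x_J-x_{J_1}\|\le\rho_j/2,\qquad\text{where }\ \bar x_J:=\frac1j\sum_{t\in J}x_t. \tag{6}$$

For the rest of this section, fix a stationary interval $I$ of length $n$ with mean loss $F$. For a run $J$, write $\bar F_J:=\frac1j\sum_{t\in J}F(x_t)$ and $F^*_J:=\min_{K_J}F$.

**Lemma 6** (Accuracy of the runs). *There is an event $\mathcal E$ of probability at least $1-p$ on which every completed run $J\subseteq I$ satisfies the following.*

(a) $F(z_J)\le F^*_J+2\sigma\eta_j$.

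(b) $A_J\le\bar F_J-F(z_J)+\sigma\eta_j$.

(c) *If $J$ does not win, then for all $w\in\mathcal D$,*
$$\bar F_J-F(w)\le(\theta+\Lambda)\,\frac{\max\{\rho_j,\ 2\|\bar x_J-w\|\}}{\sqrt j}.$$

*Proof.* Let $u_J$ be the minimizer of $F$ on $K_J$ of least norm. It is determined by the losses before $J_1$. Consider the two sums
$$\sum_{t\in J}\big[(f_t-F)(x_t)-(f_t-F)(x_t^J)\big],\qquad\sum_{t\in J}\big[(f_t-F)(x^J_t)-(f_t-F)(u_J)\big].$$
Index them by the at most $T^2$ intervals $J\subseteq I$, and set a term to zero if no run on $J$ is active at that time.

Each sum is a martingale whose increments conditionally lie in intervals of length $4\rho_j$. By the Azuma–Hoeffding inequality, its absolute value exceeds $\sigma\rho_j\sqrt j=\sigma\eta_jj$ with probability at most $2e^{-\sigma^2/8}$. Let $\mathcal E$ be the event that this never happens. Then $\Pr(\mathcal E)\ge1-4T^2e^{-\sigma^2/8}=1-p$.

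Put $Y_J=\frac1j\sum_{t\in J}F(x_t^J)$. On $\mathcal E$, the regret bound of the run gives
$$Y_J\le F_J^*+(1+\sigma)\eta_j,\qquad |A_J-(\bar F_J-Y_J)|\le\sigma\eta_j.$$
Since $F(z_J)\le Y_J$ and $\sigma\ge1$, claims (a) and (b) follow.

If $J$ does not win, the same two inequalities give
$$\bar F_J-F_J^*\le(\theta+3\sigma)\eta_j\le(\theta+\Lambda)\eta_j.$$
Let $\tau=\rho_j/\max\{\rho_j,2\|\bar x_J-w\|\}$. By (6), the point $(1-\tau)\bar x_J+\tau w$ lies in $K_J$. Convexity yields $F_J^*\le(1-\tau)\bar F_J+\tau F(w)$, so $\bar F_J-F(w)\le(\bar F_J-F_J^*)/\tau$. This proves (c). $\blacksquare$

The higher threshold during walks ensures that a cycle beginning inside $I$ is not interrupted there.

**Lemma 7** (Progress of a cycle). *On $\mathcal E$, consider a cycle that begins in $I$ with anchor $a$, and suppose that its wait has $\ell$ rounds in $I$.*

(a) *For all $w\in\mathcal D$, we have $F(a)-F(w)\le12\Lambda\max\{\rho_n,\|a-w\|\}/\sqrt\ell$.*

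(b) *The cycle has at most $2\ell$ rounds in $I$, and $F(x_t)\le F(a)$ in each of them.*

(c) *If the next cycle also begins in $I$, then its anchor is $z$. Moreover $m\le\ell$ and $F(z)\le F(a)-\Lambda\eta_m$.*

*Proof.* For $\ell=1$, claim (a) follows from Lipschitz continuity. Otherwise let $j$ be the largest power of two with $2j\le\ell$, so that $j>\ell/4$. The run on the local interval $[j..2j-1]$ was completed and did not win. Lemma 6(c) with $\theta=2\Lambda$ gives (a).

If the wait does not end in $I$, there is nothing more to prove. Otherwise the winner lies in $I$ and has length $m\le\ell$. Lemma 6(b) gives
$$F(z)\le F(a)-(2\Lambda-\sigma)\eta_m\le F(a)-\Lambda\eta_m.$$
The walk has fewer than $m$ rounds and stays on the segment from $a$ to $z$. Convexity gives (b).

It remains to show that no run $J\subseteq I$ of the walk wins. We may assume $m\ge2$. During the wait, the run on the local interval $[m/2..m-1]$ was completed and did not win. Apply Lemma 6(c) to that run with $w=z_J$. Since $\|z_J-a\|\le2\rho_m$,
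$$F(a)-F(z_J)\le\frac{3\Lambda\cdot4\rho_m}{\sqrt{m/2}}\le17\Lambda\eta_m.$$
Now $\bar F_J\le F(a)$ and $\eta_m\le\eta_j$. Lemma 6(b) gives $A_J\le17\Lambda\eta_j+\sigma\eta_j<18\Lambda\eta_j$, as required. $\blacksquare$

**Staying Close to the Comparator.** Lemma 7(a) is useful only if the anchors do not drift away from $w$. Exact minimization over a ball does not increase the distance to a sufficiently good point [9]. We need an inexact version in which $w$ need not be a minimizer.

**Lemma 8.** *Let $K=\{x\in\mathcal D:\|x-a\|\le\rho\}$, and let $z\in K$ satisfy $F(z)\le\min_KF+\varepsilon$. If $w\in\mathcal D$ and $F(w)<F(z)$, then*
$$\|z-w\|-\|a-w\|\le\frac{\varepsilon\,\|z-w\|}{F(z)-F(w)}.$$

*Proof.* Assume that the left side is positive. Put $\tau=1-\|a-w\|/\|z-w\|\in(0,1]$ and $u=(1-\tau)z+\tau w$. Then
$$\|u-a\|^2=(1-\tau)\|z-a\|^2+\tau\big(\|w-a\|^2-(1-\tau)\|z-w\|^2\big).$$
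The last term is nonpositive, because $(1-\tau)\|z-w\|^2=\|a-w\|\,\|z-w\|$. Hence $u\in K$, and
$$F(z)-\varepsilon\le F(u)\le F(z)-\tau\big(F(z)-F(w)\big).$$
Rearranging proves the claim. $\blacksquare$

Let $t^*$ be the first time in $I$ at which a cycle begins, or $I_2+1$ if there is none. Between times $I_1$ and $\min\{t^*,I_2\}$, the learner moves along at most one walk, say of scale $m$. It takes at most $\min\{m,n\}$ steps, each of length at most $\rho_m/m$. Thus
$$\|x_t-x_{I_1}\|\le\rho_n\qquad\text{for } I_1\le t\le\min\{t^*,I_2\}. \tag{7}$$

Fix $w\in\mathcal D$ and put $r=\|w-x_{I_1}\|$. Let $a_1,a_2,\dots$ be the anchors of the cycles that begin in $I$, and let $g_i:=F(a_i)-F(w)$. On $\mathcal E$ the gaps $g_i$ decrease. Let $q$ be the number of positive gaps, and define
$$\bar r:=\max\{\rho_n,\ \|a_1-w\|,\ \dots,\ \|a_q-w\|\}.$$

**Lemma 9.** *On $\mathcal E$, we have $\bar r\le2r+2(L+1)\rho_n$.*

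*Proof.* We may assume $q\ge1$. By (7), $\|a_1-w\|\le r+\rho_n$, so we may also assume $q\ge2$.

For $i<q$, let $m_i$ be the scale of the move from $a_i$ to $a_{i+1}$. Put $S_i=\sum_{k=i}^{q-1}\eta_{m_k}$ and $S_q=0$. Lemma 7(c) gives $g_i\ge\Lambda S_i$.

Call move $i$ *exceptional* if $\eta_{m_i}>S_{i+1}$. Such a move is the last of its scale among moves $1,\dots,q-1$. So there are at most $L$ exceptional moves, and each has length at most $\rho_n$.

For any other move, Lemma 6(a) and Lemma 8 give
$$\|a_{i+1}-w\|-\|a_i-w\|\le\frac{2\sigma\eta_{m_i}\bar r}{g_{i+1}}\le\frac{2\sigma\bar r}{\Lambda}\cdot\frac{\eta_{m_i}}{S_{i+1}}\le\frac{2\sigma\bar r}{\Lambda}\log_2\frac{S_i}{S_{i+1}}.$$
The last step uses $x\le\log_2(1+x)$ on $[0,1]$. These moves have $i\le q-2$, so the logarithms sum to at most
$$\log_2\frac{S_1}{S_{q-1}}\le\log_2\frac{n\eta_1}{\eta_n}\le\log_2n^{3/2}\le\frac{3L}{2}.$$
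Since $\Lambda=6\sigma L$, we conclude that $\bar r\le r+\rho_n+L\rho_n+\bar r/2$. $\blacksquare$

**Theorem 10** (Regret of Wait-and-Walk). *Run Algorithm 1 with any profile $\boldsymbol\eta$ and level $p$. If $I$ is stationary, then with probability at least $1-p$, simultaneously for all $w\in\mathcal D$,*
$$\bar R_I(w)\le C\,L^4\sqrt{\ln(T/p)}\ \ \Phi_{\boldsymbol\eta}\big(\|w-x_{I_1}\|,\,|I|\big),$$
*where $C$ is an absolute constant.*

*Proof.* We work on $\mathcal E$, which does not depend on $w$, and abbreviate $\Phi=\Phi_{\boldsymbol\eta}$.

*Rounds before $t^*$.* These rounds form at most two pieces, each inside one phase. By (7), all of their decisions are within $r+\rho_n$ of $w$. The last round of a piece therefore costs at most $r+\rho_n$.

Partition the rest of the piece by Lemma 2, using the local clock. Each part is a completed run inside $I$ that did not win. By Lemma 6(c), a part of length $j$ costs at most $38\Lambda(r+\rho_n)\sqrt j$. The total is $O(\Lambda)(r+\rho_n)\sqrt n$, which is $O(\Lambda)\Phi(r,n)$ by Lemma 1(a).

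*Rounds from $t^*$ on.* By Lemma 7(b), the cycles after the $q$-th contribute nothing positive. For $i\le q$, let $\ell_i$ be the number of rounds in $I$ of the $i$-th wait. Lemma 7(a) gives
$$g_i\le12\Lambda\bar r/\sqrt{\ell_i}. \tag{8}$$
Let $m$ be the largest index in $[n]$ with $\bar r^2/\eta_m\le\bar rn/\sqrt m$, or $0$ if there is none. By (2),
$$\frac{\bar r^2}{\eta_m}\le\Phi(\bar r,n)\ \text{ if } m\ge1,\qquad\frac{\bar rn}{\sqrt{m+1}}\le\Phi(\bar r,n)\ \text{ if } m<n. \tag{9}$$

Cycles with $\ell_i>m$ exist only if $m<n$, and together they have at most $n$ rounds in $I$. By (8) and (9), they cost at most $12\Lambda\Phi(\bar r,n)$.

Group the cycles with $\ell_i\le m$ by the power of two $j$ for which $j\le\ell_i<2j$. Within a group, the gaps lie in $(0,12\Lambda\bar r/\sqrt j]$. By Lemma 7(c), any two of them differ by at least $\Lambda\eta_m$. The group therefore contains at most $1+12\bar r/(\eta_m\sqrt j)$ cycles, and each costs at most $2\ell_ig_i\le34\Lambda\bar r\sqrt j$. Summing over the at most $L$ groups gives
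$$34\Lambda\left(4\bar r\sqrt n+12L\,\bar r^2/\eta_m\right)=O(\Lambda L)\,\Phi(\bar r,n),$$
by (9) and Lemma 1(a).

Finally, Lemma 9 gives $\bar r\le(2L+4)\max\{r,\rho_n\}$. By Lemma 1(b) and (c), $\Phi(\bar r,n)=O(L^2)\Phi(r,n)$. The overall factor is $O(\Lambda L^3)=O(\sigma L^4)$. $\blacksquare$

## 5 Optimality on Stationary Intervals

We now show that profiles account for all stochastic warm-start bounds. The learner again has a speed limit, but this time it depends on the strength of the signal. A slope of order $1/\sqrt j$ cannot be reliably distinguished from a smaller slope of either sign in $j$ rounds. We use the losses (4) and the notation of Section 3.

**Lemma 11** (Stochastic speed limit). *Let $\phi$ be a stochastic warm-start bound at level $p$, and let $1\le j\le h\le T/2$. Suppose the signs $\xi_t$ are i.i.d. with mean $\gamma=1/(2\sqrt j)$. If $1\le s<t\le\min\{s+j,\ T-h+1\}$, then*
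$$\Pr(y_t-y_s>\Delta_h)\le7\sqrt p.$$

*Proof.* Condition on $\xi_1,\dots,\xi_{s-1}$. Put $t'=t+h-1$ and $\beta=1/(2\sqrt h)$. Let $P_+$ and $P_-$ be the laws under which $\xi_s,\dots,\xi_{t'}$ are i.i.d. with mean $\beta$ and $-\beta$, respectively. Consider the three inequalities
$$\beta\sum_{u=s}^{t'}(y_u-y_s)\le\psi(2h),\qquad\beta\sum_{u=s}^{t-1}(y_s-y_u)\le\psi(2h),\qquad\beta\sum_{u=t}^{t'}(y_t-y_u)\le\psi(2h).$$

The first left side is $\bar R_{[s..t']}(x_s)$ under $P_-$. The other two are $\bar R_{[s..t-1]}(x_s)$ and $\bar R_{[t..t']}(x_t)$ under $P_+$. So each inequality fails with probability at most $p$ under its own law. For the third, this follows by conditioning on the signs before $t$. If all three hold, their sum gives $\beta h(y_t-y_s)\le3\psi(2h)$, which is $y_t-y_s\le\Delta_h$.

Let $Q$ be the product law with mean $\gamma$ on $[s..t-1]$ and mean $0$ on $[t..t']$. Since $\beta\le\gamma\le1/2$, the formula in Section 7.2 gives
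$$\mathbb E_{P_\pm}\left[\left(\frac{dQ}{dP_\pm}\right)^2\right]\le\exp\left(\tfrac43\big(j(\gamma+\beta)^2+h\beta^2\big)\right)\le e^{5/3}.$$
By Cauchy–Schwarz, each inequality fails with $Q$-probability at most $e^{5/6}\sqrt p$. The event $\{y_t-y_s>\Delta_h\}$ depends only on the signs before $t$, where $Q$ is the true law. Its probability is thus at most $3e^{5/6}\sqrt p\le7\sqrt p$. $\blacksquare$

**Theorem 12** (Every bound dominates a profile). *There is an absolute constant $c_1>0$ with the following property. For every stochastic warm-start bound $\phi$ at level $p\le1/(100T^2)$, there is a profile $\boldsymbol\eta$ such that*
$$\phi(r,n)\ge c_1\,\Phi_{\boldsymbol\eta}(r,n)\qquad\text{for all } 2\le n\le T\text{ and all real } r\in[0,D].$$

*Proof.* Define
$$\eta_m:=\min\left\{\frac D{\sqrt m},\ \min_{1\le h\le T/2}\frac{\psi(2h)}{\sqrt{h\min\{h,m\}}}\right\}.$$
Each candidate in this minimum is nonincreasing in $m$, and becomes nondecreasing when multiplied by $\sqrt m$. So $\boldsymbol\eta$ is a profile. Taking $h=\lfloor n/2\rfloor$ shows that $\eta_nn\le3\psi(n)$. It remains to bound $\min\{r^2/\eta_m,\ rn/\sqrt m\}$ for each $m\le n$.

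If $r\le48\rho_m$, then
$$r^2/\eta_m\le2304\,m\eta_m\le2304\,n\eta_n\le6912\,\psi(n).$$

Suppose instead that $r>48\rho_m$. Since $r\le D$, we have $\rho_m<D$, so the minimum defining $\eta_m$ is attained by some $h$. Put $j=\min\{h,m\}$. Then $\Delta_h=6\eta_m\sqrt j\le r/8$.

Choose $w\in\mathcal D$ at distance $r/2$ from $x_1$, and let $e$ point from $x_1$ to $w$. Draw the signs i.i.d. with mean $\gamma=1/(2\sqrt j)$, and let
$$n'=\min\left\{\lceil n/2\rceil,\ \lfloor jr/(8\Delta_h)\rfloor\right\}.$$
Note that $1\le n'\le T-h+1$.

Apply Lemma 11 to each $t\in[2..n']$ with $s=1+j\lfloor(t-2)/j\rfloor$. With probability at least $1-7T\sqrt p\ge0.3$, every $t\le n'$ satisfies
$$y_t-y_1\le(n'/j+1)\Delta_h\le r/4.$$
On this event, $\bar R_{[1..n']}(w)\ge\gamma n'r/4$. The bound $\bar R_{[1..n']}(w)\le\phi(r,n)$ holds with probability at least $1-p$, so the two events intersect. Hence
$$\phi(r,n)\ge\frac{n'r}{8\sqrt j}\ge\frac r{8\sqrt j}\min\left\{\frac n2,\ \frac{jr}{16\Delta_h}\right\}\ge\min\left\{\frac{rn}{16\sqrt m},\ \frac{r^2}{768\,\eta_m}\right\}. \qquad\blacksquare$$

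We specialize both theorems to bounds that grow as $\sqrt n$ at every interval length.

**Corollary 13** (The exponent $3/2$). *Let $\delta>0$. With the profile $\eta_m=\delta/\sqrt m$, Algorithm 1 has the stochastic warm-start bound*
$$O\left(L^4\sqrt{\ln(T/p)}\ \big(\delta+r^{3/2}/\sqrt\delta\,\big)\sqrt n\right).$$
*Conversely, let $\phi$ be as in Theorem 12, and suppose that $\psi(n)\le\delta\sqrt n$ for some $n\ge2$. Then $\phi(r,n)=\Omega(r^{3/2}\sqrt{n/\delta})$ for $\delta\le r\le\min\{D,n\delta\}$.*

*Proof.* For the upper bound, the minimum in (2) is at most the geometric mean of its two arguments, which is $r^{3/2}\sqrt{n/\delta}$.

For the lower bound, the profile given by Theorem 12 has $\rho_m\le\rho_n\le\delta/c_1$ for all $m\le n$. At $m=\lceil n\delta/r\rceil$, both arguments of the minimum in (2) are $\Omega(r^{3/2}\sqrt{n/\delta})$. $\blacksquare$

**Discussion.** If a stationary stretch begins with its optimum within $\delta$ of the current decision, Wait-and-Walk pays $\tilde O(\delta\sqrt n)$ at every length $n$. Strongly-adaptive bounds give $\tilde O(D\sqrt n)$ in this situation.

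No adversarial warm-start bound yields this improvement. On an unbounded set, Theorem 4 shows that $\psi(T)=\tilde O(\delta\sqrt T)$ forces $\phi(\delta,\lceil\sqrt T\rceil)=\tilde\Omega(\delta\sqrt T)$. At the same point, Corollary 13 gives $\tilde O(\delta T^{1/4})$.

Stationarity does not restore the linear dependence on $r$ that coin betting enjoys. A learner that knows where an interval starts can accelerate away from its initial decision. A learner that must treat every round as a possible start cannot, and on stationary data this costs a factor of $\sqrt{r/\delta}$.

## 6 Future Work

Theorems 10 and 12 differ by a polylogarithmic factor, which we have not optimized. The stochastic lower bound concerns high-probability guarantees against all comparators. Bounds in expectation, or bounds against minimizers only, may have a different characterization.

On bounded sets, we do not know whether a single learner attains the whole lower bound of Theorem 4, matching OGD on short intervals and CBCE on long ones. Finally, the expert-advice experiment in [13] warm-starts the prior. It would be interesting to characterize the bounds in which $\|w-x_{I_1}\|$ is replaced by a relative entropy.

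## 7 Appendix

### 7.1 Proof of Lemma 1

(a) If $r\le\rho_n$, then $r\sqrt n\le\eta_nn$. Otherwise the term $m=n$ in (2) equals $r\sqrt n$.

(b) Replacing $r$ by $br$ multiplies each expression in (2) by at most $b^2$.

(c) For $m\le n$ we have $\rho_n^2/\eta_m\le\rho_n^2/\eta_n=\eta_nn$. Hence $\Phi_{\boldsymbol\eta}(\rho_n,n)\le2\eta_nn\le2\Phi_{\boldsymbol\eta}(r,n)$. $\blacksquare$

### 7.2 Technical Results

We use three standard facts.

*Khintchine's inequality* [17]. A sum $S$ of $h$ independent uniform signs satisfies $\mathbb E|S|\ge\sqrt{h/2}$. By symmetry, $\mathbb E[-S]_+\ge\sqrt{h/8}$.

*The Azuma–Hoeffding inequality* [4, Appendix A]. Let $M$ be a sum of $j$ martingale differences, each of which conditionally lies in an interval of length $b$. Then $\Pr(|M|>a)\le2\exp(-2a^2/(jb^2))$.

*Change of measure.* By Cauchy–Schwarz, $Q(E)^2\le P(E)\,\mathbb E_P[(dQ/dP)^2]$ for every event $E$. Suppose that independent signs have means $a_u$ under $Q$ and $b_u\in(-1,1)$ under $P$. A direct calculation gives
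$$\mathbb E_P\left[\left(\frac{dQ}{dP}\right)^2\right]=\prod_u\left(1+\frac{(a_u-b_u)^2}{1-b_u^2}\right).$$
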